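# Power tails or matched peaks: extremal dependence in linear dynamic spatio-temporal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear dynamic models are used to describe how environmental extremes arise and spread. Their extremal dependence has been computed for special families of innovations, which leaves open what other families could achieve. We study stationary models whose independent innovations need only have densities and a finite moment of some positive order. For almost every transition matrix and basis matrix, with at least two knots and Gaussian measurement error, we prove a dichotomy. Suppose that, at a single site, the temporal tail dependence coefficients of all orders exist in both tails. If a coefficient at a nonzero lag is positive, the norm of the innovation vector must be regularly varying, and dependence occurs at infinitely many lags. Otherwise the innovations have all moments, and two sites can be asymptotically dependent, in any of the four quadrants, only at a lag that aligns the peaks of their responses to a common knot. For every stable transition matrix, we also show that the temporal coefficients and the extremal index, when they exist, are of one of three explicit types.

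## 1 Introduction

Heat waves, storms and pollution episodes last for some time and travel between locations. A model for such events must say at which distances and lags extremes remain dependent, and it should be able to say so without misrepresenting the marginal tails.

Yoo, Zhang, Wikle and Opitz (2025) approach this task by driving a linear dynamic spatio-temporal model (DSTM) with non-Gaussian innovations. They compute tail dependence in all four quadrants for stable and exponential-tailed innovations. They observe that the first family gives dependence that persists in time, whereas the second typically gives only local dependence, and they point out that one distribution then controls both margins and dependence. Could a better innovation distribution break this link?

The classical theory does not answer this question, because it starts from a tail assumption. It covers regularly varying innovations (Davis and Resnick, 1985; Meinguet and Segers, 2010), Weibull-type tails (Rootzén, 1986), convolution-equivalent and bounded tails (Davis and Resnick, 1988, 1991), a class of light-tailed densities (Klüppelberg and Lindner, 2005), and exponential tails (Zhang et al., 2023). The closest converse results are those of Jacobsen et al. (2009) and Damek et al. (2014), who ask when regular variation of the output of a filter implies that of its input. Our hypotheses concern only the dependence between ranks.

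Our contributions concern stationary models whose independent innovations have densities and some finite moment. First, under explicit generic conditions on the dynamics, convergent and persistent temporal tail dependence forces regular variation (Theorem 4.2). Second, when all moments are finite and there is measurement error, asymptotic dependence between any sites and tails requires matched response peaks (Theorem 4.3). Together these results give a dichotomy for almost every DSTM (Theorem 4.5). Third, we classify the possible temporal limits for arbitrary stable dynamics, allowing several inputs, both signs and tied coefficients (Theorem 4.1).

We average over thresholds with weights adapted to the unknown tail. This idea comes from the work of Rudin (1973) and Foss and Korshunov (2007) on convolution tails. Theorem 4.2 is of Mercerian type in the sense of Bingham et al. (1987, Chapter 5).

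Section 2 recalls the dependence measures and Section 3 describes the model. Section 4 states the results and gives examples. Section 5 is a discussion, and the proofs are in the appendices.

## 2 Background on tails and extremal dependence

Let $X$ have a continuous survival function $G$ with upper endpoint $x^\star\le\infty$.

**Definition 1 (Tail indices).** The moment index and the exponential index of $X$ are
$$\lambda=\sup\{p>0:\mathrm E X_+^p<\infty\},\qquad \beta=\sup\{s\ge0:\mathrm Ee^{sX}<\infty\}.$$
We write $G\in\mathrm{RV}_\lambda$ if $G(bx)/G(x)\to b^{-\lambda}$ as $x\to\infty$ for every $b>0$.

**Definition 2 (Asymptotic dependence).** For continuous variables $X$ and $Z$, choose $x(v)$ and $z(v)$ with $\Pr\{X>x(v)\}=\Pr\{Z>z(v)\}=v$. The pair is *asymptotically dependent* (AD) if
$$\liminf_{v\downarrow0}\ v^{-1}\Pr\{X>x(v),Z>z(v)\}>0 .$$
The limit, if it exists, is $\chi(X,Z)$. The other three quadrants are obtained by changing signs.

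**Definition 3 (Temporal coefficients).** Let $(Y_t)$ be stationary with survival function $G$. For a finite set $H\subset\{0,1,\dots\}$ containing $0$, put
$$\chi_H(x)=\Pr\Big(\min_{h\in H}Y_h>x\ \Big|\ Y_0>x\Big).$$
Write $\chi_H$ for the limit as $x\uparrow x^\star$, and $\chi(h)=\chi_{\{0,h\}}$. The series has *convergent exceedances* if every $\chi_H$ exists. It has *extremal index* $\theta$ (Leadbetter, 1983) if, for every $\tau>0$,
$$\Pr\Big(\max_{1\le t\le\tau/G(x)}Y_t\le x\Big)\to e^{-\theta\tau},\qquad x\uparrow x^\star .$$

The notions in Definitions 2 and 3 depend only on copulas. Exceedances converge whenever the finite-dimensional copulas lie in extreme value domains of attraction.

## 3 The dynamic model

We consider the stationary solution of
$$\boldsymbol\alpha_t=\mathbf M\boldsymbol\alpha_{t-1}+\mathbf B\boldsymbol\omega_t,\qquad t\in\mathbb Z. \tag{1}$$
Two assumptions hold throughout.

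* **(A1)** The spectral radius of $\mathbf M$ is less than some fixed $\rho<1$.
* **(A2)** The innovations $\omega_{kt}$ are independent. For each $k$ they have a common density, and $\mathrm E|\omega_{kt}|^\delta<\infty$ for some $\delta\in(0,1]$.

An *output* is a series $Y_t=\boldsymbol\phi^\top\boldsymbol\alpha_t$ that is not identically zero. Its lower tail is the upper tail of the output $-Y_t$. Causal ARMA series are outputs. So is each coordinate of the DSTM with $K$ knots,
$$\mathbf Y_t=\boldsymbol\Phi\boldsymbol\alpha_t+\boldsymbol\epsilon_t,\qquad \boldsymbol\alpha_t=\mathbf M\boldsymbol\alpha_{t-1}+\boldsymbol\omega_t,\qquad\boldsymbol\epsilon_t\sim\mathrm{Gau}(\mathbf 0,\sigma^2\mathbf I),\quad \sigma>0, \tag{2}$$
once $\boldsymbol\epsilon_t$ is appended to the state and to the innovations. The regime-switching innovations of Yoo et al. satisfy (A2) when the switching probabilities are constant in time and the labels are integrated out.

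A *source* is a signed input $c=(k,\pm)$. Its innovations are $\omega_{c,t}=\pm\omega_{kt}$, with generic copy $\omega_c$. Its *response* is
$$\psi_c(j)=\pm\boldsymbol\phi^\top\mathbf M^j\mathbf B\mathbf e_k\quad(j\ge0),\qquad\psi_c(j)=0\quad(j<0).$$
Thus $|\psi_c(j)|\le C\rho^j$, where $C$ always denotes a constant. Let $J_c=\{j:\psi_c(j)>0\}$. The source is *active* if $J_c\neq\emptyset$ and *persistent* if $J_c$ is infinite. An active source has a *peak height* $a_c=\max_j\psi_c(j)$ and a finite set of *peak times* $S_c=\{j:\psi_c(j)=a_c\}$.

We write
$$X=Y_0=\sum_{i}\xi_i,\qquad \xi_i=\psi_c(j)\,\omega_{c,-j},\qquad i=(c,j),\ j\in J_c. \tag{3}$$
The terms are independent and the series converges absolutely. We call $i=(c,j)$ a *peak* if $j\in S_c$. The symbols $G,x^\star,\lambda,\beta$ refer to $X$.

## 4 Theoretical properties of the model

### 4.1 Three types of temporal dependence

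**Theorem 4.1 (Three types).** For every output there is a nonnegative random sequence $(V_t)$ such that, for all $H$,
$$\liminf_{x\uparrow x^\star}\chi_H(x)\ \le\ \sum_t\mathrm E\min_{h\in H}V_{t+h}\ \le\ \limsup_{x\uparrow x^\star}\chi_H(x). \tag{4}$$
If the extremal index exists, it equals $\mathrm E\max_tV_t$. The sequence has one of the following forms, in which $\mathsf c$ is a random active source independent of the innovations.

* **Type I.** If $\lambda<\infty$, then $V_t=\psi_{\mathsf c}(t)_+^\lambda\big/\sum_j\psi_{\mathsf c}(j)_+^\lambda$.
* **Type II.** If $\lambda=\infty$, $0\le\beta<\infty$ and $\mathrm Ee^{\beta X}<\infty$, then $V_t=0$ outside $S_{\mathsf c}$ and $V_t=L_{\mathsf c,t}/|S_{\mathsf c}|$ on $S_{\mathsf c}$, where
$$L_{c,t}=\frac{\exp\{\beta(Y_t-a_c\omega_{c,0})\}}{\mathrm E\exp\{\beta(Y_t-a_c\omega_{c,0})\}}.$$
* **Type III.** In all other cases, $V_t=\mathbf 1\{t=0\}$.

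Formulas of the first two types are familiar under regular variation and convolution equivalence (Davis and Resnick, 1985, 1988). The theorem says that no other limits are possible. In particular, if $\lambda=\infty$ and each active source has one peak time, every $\chi(h)$ with $h\ge1$ that exists is zero.

### 4.2 Persistent dependence forces regular variation

List the nonzero eigenvalues of $\mathbf M$, with multiplicity, so that $|\mu_1|\ge\dots\ge|\mu_d|$.

* **(G1)** We have $d\ge2$, and $\prod_l\mu_l^{n_l}\ne1$ for every nonzero $\mathbf n\in\mathbb Z^d$.

Under (G1) the $\mu_l$ are distinct. The largest modulus is attained either by one real eigenvalue, or by one conjugate pair whose argument is an irrational multiple of $\pi$. Put $\mathcal L=\{2,\dots,d\}$ in the first case and $\mathcal L=\{2\}$ in the second. For large $j$ we can write $\psi_{(k,+)}(j)=\sum_lA_{kl}\mu_l^j$. The next condition concerns only the inputs whose response is not eventually zero.

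* **(G2)** We have $A_{k1}\ne0$, and the numbers $b_{kl}=A_{kl}/A_{k1}$, $l\in\mathcal L$, are not all zero. For $k\neq k'$ there is no $s\in\mathbb Z$ with $b_{k'l}=b_{kl}(\mu_l/\mu_1)^s$ for all $l\in\mathcal L$.

**Theorem 4.2 (Regular variation is necessary).** Each of the following hypotheses implies that $\lambda<\infty$ and $G\in\mathrm{RV}_\lambda$.

(a) Conditions (G1) and (G2) hold, the output has convergent exceedances, and $\chi(h)>0$ for infinitely many $h$.

(b) The output has an extremal index. Exactly one active source $c$ has a finite moment index, and the numbers $\log\{a_c/\psi_c(j)\}$, $j\in J_c$, generate a dense subgroup of $\mathbb R$.

Under (b), the upper tail of $\omega_c$ is also in $\mathrm{RV}_\lambda$.

For instance, take a causal ARMA series with nonnegative weights and a unique largest weight, whose positive weights do not lie in one geometric progression. By Theorems 4.1 and 4.2(b), an extremal index below one is possible only with regularly varying innovations.

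### 4.3 Innovations with all moments

The next result allows different margins, so it covers different sites and opposite tails. Primes refer to a second output $Y'$ of (1).

**Theorem 4.3 (Matched peaks).** Suppose that $\lambda=\infty$. Let $h\in\mathbb Z$, and suppose that some innovation appears in $Y_0$ but not in $Y'_h$. If $Y_0$ and $Y_h'$ are AD, then $\beta<\infty$ and
$$h\in S'_c-S_c$$
for some source $c$ that is active for both outputs.

In (2), the measurement error supplies the required innovation for any two distinct space-time points. Under a further condition on the margin, the temporal limits are guaranteed to exist.

**Theorem 4.4 (Rapidly varying margins).** Suppose that $x^\star=\infty$ and $G(bx)/G(x)\to0$ for every $b>1$. Suppose also that each $\psi_c$ is injective on $J_c$. Then $\chi(h)$ exists and is zero for all $h\geq1$, and the extremal index exists and equals one.

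The marginal condition holds for every law in the Gumbel domain of attraction with infinite upper endpoint.

### 4.4 The dichotomy

Below, "almost every" refers to Lebesgue measure on pairs $(\mathbf M,\boldsymbol\Phi)$ satisfying (A1). The matrix $\mathbf M$ may range over all real matrices. It may instead range over the nonnegative nearest-neighbour matrices of Yoo et al. on a connected grid, which have a free diagonal and constant neighbour coefficients. The exceptional set does not depend on the innovation laws.

**Theorem 4.5 (Power tails or matched peaks).** Consider (2) with $K\ge2$. For almost every $(\mathbf M,\boldsymbol\Phi)$, the following holds for all innovations satisfying (A2). If $Y(\mathbf s)$ and $-Y(\mathbf s)$ have convergent exceedances at one site $\mathbf s$, then exactly one of two alternatives occurs.

(i) All innovations have all moments. No site is AD with itself in the same tail at a nonzero lag. For any two sites and any quadrant, AD between distinct space-time points is possible at no more than $2K$ lags, namely those that match the peak times of a knot source.

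(ii) The function $\bar F(x)=\Pr(\max_k|\omega_{k0}|>x)$ is in $\mathrm{RV}_{\lambda_0}$ for some $\lambda_0\in(0,\infty)$. In at least one tail at $\mathbf s$, $\chi(h)>0$ for infinitely many $h$.

In case (ii) there are also weights $w_c\ge0$ on the $2K$ knot sources, summing to one, with the following property. For any $Y=\pm Y(\mathbf s_1)$ and $Y'=\pm Y(\mathbf s_2)$,
$$\chi(Y_0,Y'_h)=\sum_{c,j}w_c\min\left\{\frac{\psi_c(j)_+^{\lambda_0}}{m},\frac{\psi'_c(j+h)_+^{\lambda_0}}{m'}\right\}, \tag{5}$$
provided that the limit exists and that $m=\sum_{c,j}w_c\psi_c(j)_+^{\lambda_0}$ and its analogue $m'$ are positive.

Formula (5) has the form that Yoo et al. (2025, Theorem 4.1) obtain by assuming stable innovations. Here no tail form is assumed.

### 4.5 Examples

Mixtures of variance-gamma and Gaussian innovations give Type III, because the variance-gamma moment generating function diverges at its abscissa. A site is then never AD with itself in the same tail at a nonzero lag, even if peaks are tied.

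The restriction $d\ge2$ is needed in Theorem 4.2(a). Take an AR(1) series with coefficient $a\in(0,1)$ and positive innovations with tail $x^{-\lambda}P(\log x)$. Let $P$ be a small, smooth, nonconstant perturbation of $1$ with period $\log(1/a)$. The usual one-big-jump calculation gives $\chi_H=a^{\lambda\max H}$ and $G(x)\sim x^{-\lambda}P(\log x)/(1-a^\lambda)$, which is not regularly varying.

The persistence in Theorem 4.5(ii) may occur in only one tail. Take one positive Pareto input with response $2(1/2)^j-(4/5)^j$, which is positive only for $j=0,1$. The upper tail has $\chi(1)=1/(1+5^\lambda)$ and $\chi(h)=0$ for $h\ge2$. The lower tail is AD at every lag.

## 5 Discussion and conclusion

The link between margins and dependence noticed by Yoo et al. comes from the linear dynamics. In the setting of Theorem 4.5, no choice of innovations combines finite moments of all orders with temporal AD in the same tail at a site. Data with both features call for marginal transformations, nonlinear dynamics, dependent innovations or exceptional matrices. This supports their suggestion of transforming the margins.

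The results do not cover time-varying switching probabilities or dependence conditional on the regime labels. Theorems 4.2 and 4.5 assume that the relevant limits exist, and without this assumption Theorem 4.1 gives only the bounds (4). The density assumption cannot simply be removed: the autoregression of Chernick (1981) has bounded discrete innovations and clustered extremes.

## Appendix A. Averaging over thresholds

We use three elementary facts. First, splitting off a peak term in (3) gives an $L_0$ such that, for every active $c$,
$$\Pr(a_c\omega_c>x+L_0)\le2G(x). \tag{6}$$
With Minkowski's inequality, or subadditivity for powers below one, this shows that $\lambda$ is the smallest moment index of an active source.

Second, for $s>0$, we have $\mathrm Ee^{sX}<\infty$ if and only if $\mathrm Ee^{sa_c\omega_c}<\infty$ for all active $c$. Necessity follows from (6). Sufficiency follows from the summable convexity bound
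$$\mathrm Ee^{s(\xi_i)_+}-1\le\frac{\psi_c(j)}{a_c}\big(\mathrm Ee^{sa_c(\omega_c)_+}-1\big).$$
Under the tilted law $dP_s=e^{sX}d\Pr/\mathrm Ee^{sX}$, the innovations remain independent.

Third, independent variables are associated (Esary et al., 1967). So if $D$ is a nondecreasing function of those $\omega_{c,-j}$ for which $\psi_c(j)\le0$, with $c$ fixed, then
$$\Pr(D>b\mid X>x)\le\Pr(D>b). \tag{7}$$

A *scheme* is a sequence of joint laws $Q_n$ for the innovations and a random threshold $U<x^\star$. We require that $U\to x^\star$ in probability and that, given $U=x$, the innovations have law $\Pr(\cdot\mid X>x)$. Write $\mathrm E_n$ for expectation under $Q_n$. To prove (4), it suffices to find a scheme for which $\mathrm E_n\chi_H(U)$ tends to the middle term.

Let $f_n\ge0$ be continuous and nondecreasing, with $f_n(-\infty)=0$ and $0<\mathrm Ef_n(X)<\infty$. Define
$$dQ_n=\mathbf 1\{x<X\}\,d\Pr\,df_n(x)\big/\mathrm Ef_n(X).$$
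This is a scheme if $f_n(L)/\mathrm Ef_n(X)\to0$ for every $L<x^\star$. The innovations have density $f_n(X)/\mathrm Ef_n(X)$ under $Q_n$, and Fubini's theorem gives
$$\mathrm E_n\chi_H(U)=\frac{\mathrm Ef_n(\min_HY_h)}{\mathrm Ef_n(X)}=\mathrm E_n\frac{f_n(\min_HY_h)}{f_n(X)}. \tag{8}$$

In Types I and II, let $\tilde{\mathrm E}$ denote expectation under $P_\beta$. In Type I we have $\beta=0$.

**Lemma A.1 (One big jump on average).** Let $g_n$ be continuous, nondecreasing and positive exactly on $(0,\infty)$, vanishing elsewhere. Let $s_n=\sum_i\tilde{\mathrm E}g_n(\xi_i)\in(0,\infty)$. Assume that

1. $g_n(L)/s_n\to0$ for every $L$;
2. $g_n(x_n+y)/g_n(x_n)\to1$ for fixed $y$, whenever $x_n\to\infty$;
3. $\tilde{\mathrm E}g_n(\xi_i)/s_n\to\pi_i$, with $\sum_i\pi_i=1$;
4. $\limsup_n\tilde{\mathrm E}g_n(X)/s_n\le1$.

Then $\tilde{\mathrm E}g_n(X)\sim s_n$, and $f_n(x)=e^{\beta x}g_n(x)$ defines a scheme. The $Q_n$-law of the innovations is within $o(1)$, in total variation, of $\sum_i\pi_iQ_{n,i}$, where $dQ_{n,i}\propto g_n(\xi_i)\,dP_\beta$. If $\pi_i>0$, then $\xi_i\to\infty$ in $Q_{n,i}$-probability, while the other innovations keep their $P_\beta$-law.

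*Proof.* The last assertion follows from independence and conditions 1 and 3. Condition 2 then gives $g_n(X)/g_n(\xi_i)\to1$ in $Q_{n,i}$-probability.

Fix a finite set $J$ of indices with $\pi_i>0$. Let $E_i$ be the event that $\xi_i$ is strictly the largest term indexed by $J$. These events are disjoint and $Q_{n,i}(E_i)\to1$, so
$$s_n^{-1}\,\tilde{\mathrm E}\sum_{i\in J}\mathbf 1_{E_i}\min\{g_n(X),g_n(\xi_i)\}\to\sum_{i\in J}\pi_i .$$
The random sum is at most $g_n(X)$ and at most $\sum_ig_n(\xi_i)$. Both have mean at most $\{1+o(1)\}s_n$. Enlarging $J$ gives $\tilde{\mathrm E}|g_n(X)-\sum_ig_n(\xi_i)|=o(s_n)$, which proves the remaining assertions. ∎

### A.1 Type I

Let $0<q\le q_n<\lambda<p_n\le p$, and set
$$g_n(x)=\min\{x_+^{p_n},\,R_n^{p_n-q_n}x_+^{q_n}\}.$$
Suppose that $\mathrm Eg_n(X)\to\infty$, which holds if $R_n$ is large enough. For $b>0$,
$$\min(b^{p_n},b^{q_n})\,g_n(x)\le g_n(bx)\le\max(b^{p_n},b^{q_n})\,g_n(x). \tag{9}$$
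This gives condition 2. It also gives $\mathrm Eg_n(\xi_{(c,j)})\le C\rho^{jq}s_n$, so condition 3 holds along a subsequence of any subsequence.

Let $\eta$ be the sum of the $(\xi_{(c,j)})_+$ with $j\ge r$. Then $\eta\le C\sup\rho^{j/2}(\omega_{c,-j})_+$, the supremum being over active $c$ and $j\ge r$. Hence $\mathrm Eg_n(\eta)\le C\rho^{rq/2}s_n$. Taking $r=0$ shows that $s_n\to\infty$, which gives condition 1.

For condition 4, let $\eta_1,\dots,\eta_m$ consist of $\eta$ and the positive parts of the terms with $j<r$. They are independent. By considering the largest, we see that for any $L>0$,
$$g_n(X)\le\sum_l\Big[g_n(\eta_l+L)+m^pg_n(\eta_l)\mathbf 1\Big\{\sum_{l'\ne l}\eta_{l'}>L\Big\}\Big].$$
Also $g_n(x+L)\le(1+\varepsilon)^pg_n(x)+g_n(L+L/\varepsilon)$. Therefore
$$\limsup_n\frac{\mathrm Eg_n(X)}{s_n}\le\Big\{(1+\varepsilon)^p+m^p\Pr\Big(\sum_l\eta_l>L\Big)\Big\}(1+C\rho^{rq/2}).$$
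Letting $L\to\infty$, $\varepsilon\to0$ and $r\to\infty$, in that order, proves condition 4.

Under $Q_{n,(c,j)}$ we have $Y_h/\xi_{(c,j)}\to\psi_c(j+h)/\psi_c(j)$ in probability. Put $\psi_c^H(j)=\min_{h\in H}\psi_c(j+h)_+$. Lemma A.1, (8) and (9) give
$$\mathrm E_n\chi_H(U)=s_n^{-1}\sum_{c,j}\mathrm Eg_n\{\psi_c^H(j)\omega_c\}+o(1). \tag{10}$$

Now let $p_n,q_n\to\lambda$, and pass to a subsequence on which $\mathrm Eg_n(\omega_c)/s_n\to\gamma_c$ for each active $c$. Then
$$\mathrm E_n\chi_H(U)\to\sum_{c,j}\gamma_c\,\psi^H_c(j)^\lambda. \tag{11}$$
This proves (4), with $\Pr(\mathsf c=c)=\gamma_c\sum_j\psi_c(j)_+^\lambda$. Note that $\gamma_c=0$ if the moment index of $\omega_c$ exceeds $\lambda$, because $\mathrm Eg_n(\omega_c)$ is then bounded.

### A.2 Type II

Let $\varepsilon_n\downarrow0$ and set
$$g_n(x)=\begin{cases}\exp\{\varepsilon_n\min(x_+,R_n)\}-1,&\beta>0,\\ (1+\varepsilon_nx_+/R_n)^{R_n}-1,&\beta=0.\end{cases}$$
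We shall choose $R_n\geq1$ so that $s_n=\sqrt{\varepsilon_n}$, and show that the non-peak terms contribute $o(s_n)$. There is a $\varrho<1$ such that $\psi_c(j)\le\varrho a_c$ for all non-peak indices.

Suppose that $\beta>0$. For large $n$ we have $(\beta+\varepsilon_n)\varrho<\beta$. The bound $g_n(x)\le\varepsilon_nx_+e^{\varepsilon_nx}$ then gives $\tilde{\mathrm E}g_n(\xi_{(c,j)})\le C\varepsilon_n\psi_c(j)$ for non-peak indices, uniformly in $R_n$. As a function of $R_n$, the sum $s_n$ is continuous and is $O(\varepsilon_n)$ at $R_n=1$. It is unbounded, by the definition of $\beta$. So the required choice is possible, and the non-peak terms contribute $O(\varepsilon_n)=o(s_n)$.

Suppose that $\beta=0$. Convexity gives $g_n(bx)\le bg_n(x)$ for $0\le b\le1$. Since $\lambda=\infty$, the sum $s_n$ is finite and continuous in $R_n$, and it is $O(\varepsilon_n)$ when $R_n$ is bounded. It is unbounded in $R_n$ because $\beta=0$. So the required choice is possible, and $R_n\to\infty$.

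Still with $\beta=0$, fix $b\in(0,1)$ and $A>0$. If $\varepsilon_nx\le A$, then $g_n(bx)\le e^A\varepsilon_nx_+$. If $\varepsilon_nx>A$, then
$$\frac{g_n(bx)}{g_n(x)}\le\Big(\frac{1+bA/R_n}{1+A/R_n}\Big)^{R_n}\to e^{-(1-b)A}.$$
Since $A$ is arbitrary,
$$\mathrm Eg_n(b\xi_i)=o(s_n),\qquad0<b<1. \tag{12}$$
By dominated convergence, the non-peak terms again contribute $o(s_n)$.

In both cases, condition 3 therefore holds along a subsequence. The weights $\pi_i$ are carried by the peaks and are equal for peaks of the same source. Condition 1 holds because $g_n(L)=O(\varepsilon_n)$.

On $[0,\infty)$, the function $\log(1+g_n)$ is concave, vanishes at $0$ and has slope at most $\varepsilon_n$. Hence $(\log g_n)'(x)\le\varepsilon_n+1/x$ almost everywhere, which gives condition 2. Subadditivity gives $1+g_n(X)\le\prod_i\{1+g_n(\xi_i)\}$. Thus $\tilde{\mathrm E}g_n(X)\le e^{s_n}-1$, which gives condition 4.

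Now consider the last ratio in (8) under $Q_{n,i}$, for a peak $i=(c,j)$. If $j+H\not\subset S_c$, then $\min_HY_h\le b\xi_i$ with probability tending to one, for some $b\in(0,1)$. The ratio then tends to zero, by the factor $e^{\beta x}$ when $\beta>0$ and by (12) when $\beta=0$. If $j+H\subset S_c$, its expectation tends to
$$\frac{\mathrm E\exp\{\beta\min_H(Y_h-\xi_i)\}}{\mathrm E\exp\{\beta(Y_0-\xi_i)\}}=\mathrm E\min_{h\in H}L_{c,j+h}.$$
Here we used stationarity and the fact that the denominator of $L_{c,t}$ is the same for all $t\in S_c$. Summing with weights $\pi_i$ proves (4).

### A.3 Type III

Take $f_n(x)=e^{\beta_nx}$ with $0<\beta_n\uparrow\beta$. If $\beta<\infty$, this is a scheme because $\mathrm Ef_n(X)\to\infty$. If $\beta=\infty$, it is a scheme because $\mathrm Ef_n(X)\ge e^{\beta_nL'}G(L')$ for $L<L'<x^\star$.

Fix $h\ge1$, and let $P_n^t$ be the law tilted by $e^{\beta_nY_t}$. For any variable $W$ and any $L$, (8) gives
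$$\mathrm E_n\chi_{\{0,h\}}(U)\le P_n^0(W>L)+P_n^h(W\le L). \tag{13}$$
We take $W=\omega_{c,h-j}$. It has coefficient $\psi_c(j)$ in $Y_h$ and coefficient $\psi_c(j-h)$ in $Y_0$.

If $\beta<\infty$, choose an active $c$ with $\mathrm Ee^{\beta a_c\omega_c}=\infty$, and let $j=\min S_c$. Then $W\to\infty$ under $P_n^h$. Since $\psi_c(j-h)<a_c$, the variable $W_+$ is tight under $P_n^0$.

If $\beta=\infty$, choose any active $c$ and let $j=\min J_c$. Under $P_n^h$, the variable $W$ tends to the upper endpoint of its support. Since $\psi_c(j-h)\le0$, we have $P_n^0(W>L)\le\Pr(W>L)$. This tends to zero as $L$ increases to that endpoint.

In both cases the left side of (13) tends to zero, which proves (4).

## Appendix B. The extremal index

When $x^\star=\infty$, all the schemes above satisfy, for some $q>0$,
$$\mathrm E_n\big[G(bU)/G(U);\,U\ge1\big]\le Cb^{-q},\qquad b\ge1. \tag{14}$$
Indeed, the left side is at most $\mathrm E[f_n(X/b);X>b]/\mathrm Ef_n(X)$. Now use (9) in Type I, convexity in Type II with $\beta=0$, and the exponential factor otherwise.

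Put $\bar U=\max(U,1)$, and define
$$D_c=\sum_{j\ge0}\rho^{j/2}(\omega_{c,-j})_+,\qquad\theta_r(x)=\Pr(Y_1\le x,\dots,Y_r\le x\mid Y_0>x).$$

**Lemma B.1.** Consider a scheme that satisfies (14) if $x^\star=\infty$.

(i) For every source $c$, the ratio $D_c/\bar U$ is tight.

(ii) For every $\tau>0$,
$$\limsup_{r\to\infty}\limsup_{n\to\infty}Q_n\Big(\max_{r<t\le\tau/G(U)}Y_t>U\Big)\le\tau.$$

(iii) If the extremal index $\theta$ exists, then $\lim_r\limsup_n|\mathrm E_n\theta_r(U)-\theta|=0$.

*Proof.* (i) For inactive $c$, use (7). If $c$ is active and $x^\star<\infty$, then $D_c$ is bounded, by (6). Otherwise a union bound and (6) give, for $x\ge1$ and large $b$,
$$\Pr(D_c>bx)\le2\sum_jG(b\rho^{-j/4}x/C).$$
Divide by $G(x)$ and apply (14).

(ii) By (i), it suffices to work on $\{|\boldsymbol\alpha_0|\le b\bar U\}$ for fixed $b$. The innovations after time $0$ are independent of $(\boldsymbol\alpha_0,U)$ and have their original law. Let $m=r$ if $x^\star<\infty$, and $m=r+\lceil\log\bar U/\log(1/\rho)\rceil$ otherwise. Then $|\mathbf M^m\boldsymbol\alpha_0|\le Cb\rho^r$.

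The range $r<t\le m$ is nonempty only if $x^\star=\infty$. In that range, for large $r$, the state $\boldsymbol\alpha_0$ contributes at most $\bar U/2$ to $Y_t$. The rest of $Y_t$ has a bounded moment of order $\delta$. On $\{U\geq 1\}$, the conditional probability of an exceedance in this range is thus at most $C(1+\log U)U^{-\delta}$, which tends to zero.

For $t>m$ we use a standard coupling (compare Pham and Tran, 1985). The state lives in the span of the columns of all $\mathbf M^j\mathbf B$. For a fixed large $j_0$, the sum $\sum_{j<j_0}\mathbf M^j\mathbf B\boldsymbol\omega_{m-j}$ has a density on this space. Translation is continuous in $L^1$. Hence the conditional law of $\boldsymbol\alpha_m$ approaches the stationary law in total variation as $r\to\infty$, uniformly on our event. By the Markov property and a union bound, the remaining probability is at most $\tau+o(1)$.

(iii) Let $N=\lfloor\tau/G(x)\rfloor$. Decomposing according to the last exceedance gives
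$$\Pr\Big(\max_{1\le t\le N}Y_t>x\Big)=G(x)\sum_{l=0}^{N-1}\theta_l(x).$$
Since $\theta_l(x)$ decreases in $l$, we obtain
$$\theta_N(x)-o(1)\le(1-e^{-\theta\tau})/\tau\le\theta_r(x)+o(1).$$
Average over $U$, apply (ii), and let $\tau\downarrow0$. ∎

*Proof of Theorem 4.1.* Appendix A proves (4). By inclusion–exclusion,
$$\mathrm E_n\theta_r(U)\to\sum_t\mathrm E\Big(V_t-\max_{1\le h\le r}V_{t+h}\Big)_+.$$
As $r\to\infty$, the right side tends to the telescoping sum $\sum_t\mathrm E(\sup_{l\ge t}V_l-\sup_{l>t}V_l)=\mathrm E\max_tV_t$. Apply Lemma B.1(iii). ∎

## Appendix C. Regular variation

Suppose that $\lambda<\infty$, and fix $0<q<\lambda<p$. Define the smoothed tail of a variable $W$ by
$$T_W(R)=\mathrm E\min\{(W_+/R)^p,(W_+/R)^q\},$$
and write $T_c=T_{\omega_c}$.

**Lemma C.1.** If $T_W(R_nx)/t_n\to ux^{-\lambda}$ for all $x>0$, then $\Pr(W>R_nx)/t_n\to\kappa ux^{-\lambda}$, where $\kappa=(p-\lambda)(\lambda-q)/\{\lambda(p-q)\}$.

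*Proof.* As a function of $z=x^{p-q}$, the quantity $x^pT_W(R_nx)/t_n$ is concave, with right derivative
$$m_n(x)=t_n^{-1}\mathrm E[(W/R_n)^q;W>R_nx].$$
Concave functions with a differentiable limit have convergent derivatives, so $m_n(x)\to ux^{q-\lambda}(p-\lambda)/(p-q)$. Now apply dominated convergence to
$$\Pr(W>R_nx)/t_n=x^{-q}m_n(x)-q\int_x^\infty v^{-q-1}m_n(v)\,dv.\qquad∎$$

Let $R_n\to\infty$, and let $t_n>0$ be such that $T_c(R_n)/t_n$ is bounded for each active $c$. By (9) and the Arzelà–Ascoli theorem, there is a subsequence along which
$$u_c(y)=\lim_ne^{\lambda y}\,T_c(R_ne^y)/t_n$$
exists for all $y$ and all active $c$. Either $u_c\equiv0$ or $\log u_c$ is Lipschitz.

For fixed $y$, put $N_c(v)=v^\lambda u_c(y-\log v)$ and $N_c(0)=0$. This function is continuous and nondecreasing, and it is $O(v^q)$ at zero. Apply Section A.1 with $p_n=p$, $q_n=q$ and $R_ne^y$ in place of $R_n$. It gives
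$$u(y):=\lim_ne^{\lambda y}\,T_X(R_ne^y)/t_n=\sum_{c,j}N_c\{\psi_c(j)_+\}.$$
If $\chi_H$ exists, (10) also gives
$$\sum_{c,j}N_c\{\psi_c^H(j)\}=\chi_H\,u(y). \tag{15}$$

**Proposition C.2.** Assume (G1), (G2) and convergent exceedances. Let $\gamma_c$ be as in (11). Then $u_c$ is constant for every persistent $c$. If some persistent source has $\gamma_c>0$, then $u$ is constant. If none does, then $u_c\equiv0$ for all persistent $c$.

*Proof.* **Step 1: recovering the shapes of clusters.** Fix $y$. Let $J_c(v)=\{j:\psi_c(j)>v\}$, and define a signed measure on $(0,a_c)$ by
$$\nu_c(0,v]=N_c(v)-\gamma_cv^\lambda u(y).$$
By (11) and (15),
$$\sum_c\int\#\{j:j+H\subset J_c(v)\}\,\nu_c(dv)=0.$$
The count is unchanged by translating $H$, so this holds for every finite nonempty $H\subset\mathbb Z$.

By inclusion–exclusion, for $H\subset[-r,r]$ we may replace the count by $\#\{j:(J_c(v)-j)\cap[-r,r]=H\}$. This is at most $|J_c(v)|$, which is $|\nu_c|$-integrable. Letting $r\to\infty$ gives
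$$\sum_c\nu_c\{v:J_c(v)\text{ is a translate of }H\}=0. \tag{16}$$

Call two persistent sources equivalent if their sets $J_c$ are translates of each other. Choose $r$ so that the initial segments $(J_c-\min J_c)\cap[0,r]$ distinguish the equivalence classes. There is an $N_0$ such that $|J_c(v)|\ge N_0$ forces $c$ to be persistent and $J_c(v)$ to have the same initial segment as $J_c$.

Fix a class $\mathcal C$ and $N\ge N_0$. Sum (16) over all sets $H$ with minimum $0$ that have at least $N$ elements and the initial segment of $\mathcal C$. Let $x_c(N)$ be the $N$th largest value of $\psi_c$, counted with multiplicity. Since $|J_c(v)|\ge N$ exactly when $v<x_c(N)$, we obtain
$$\sum_{c\in\mathcal C}x_c(N)^\lambda\big[u_c\{y-\log x_c(N)\}-\gamma_cu(y)\big]=0,\qquad N\ge N_0,\ y\in\mathbb R. \tag{17}$$

If all $\gamma_c$ in $\mathcal C$ vanish, then so do all $u_c$ in $\mathcal C$. Suppose instead that some $\gamma_c$ in $\mathcal C$ is positive. It remains to prove that each $u_c$ in $\mathcal C$ is constant, since (17) then makes $u$ constant.

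**Step 2: a dominant conjugate pair.** Write $\mu_1=|\mu_1|e^{\mathrm i\vartheta}$. For a persistent $c=(k,\pm)$ and a suitable phase $\eta_c$,
$$\psi_c(j)=2|A_{k1}||\mu_1|^j\{\cos(j\vartheta+\eta_c)+o(1)\}.$$
If $J_{c'}=J_c-s$, equidistribution gives $\eta_{c'}\equiv\eta_c+s\vartheta$ modulo $2\pi$. For opposite signs of one input, this contradicts the irrationality of $\vartheta/\pi$. For different inputs it contradicts (G2), because $b_{k2}=e^{-2\mathrm i\eta_c}$.

Thus $\mathcal C=\{c\}$, and (17) says that $u_c\{y-\log\psi_c(j)\}=\gamma_cu(y)$ for all large $j\in J_c$. So $\log\{\psi_c(j+1)/\psi_c(j)\}$ is a period of $u_c$ whenever $j$ is large and $j,j+1\in J_c$. By equidistribution these periods are dense in $\mathbb R$. Hence $u_c$ is constant.

**Step 3: a dominant real eigenvalue.** Let $o=1$ if $\mu_1>0$ and $o=2$ if $\mu_1<0$. Eventually $|\psi_c(j)|$ decreases strictly, and its sign is constant or alternating. So there are integers $s_c$ with $x_c(N)=\psi_c(oN+s_c)$ for large $N$.

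Put $\Lambda=-o\log|\mu_1|$, $r_l=\mu_l/\mu_1$ and $\mathbf z_N=(r_l^{oN})_{l\ge2}$. Then
$$x_c(N)=e^{-N\Lambda}m_c\{1+\ell_c(\mathbf z_N)\},\qquad m_c>0,\qquad\ell_c(\mathbf z)=\sum_{l\ge2}b_{kl}r_l^{s_c}z_l.$$
The linear forms $\ell_c$ are nonzero and distinct. For different inputs this is (G2). If both signs of one input occur, their shifts $s_c$ have different parities, and $0<|r_l|<1$ separates the forms.

We have $x_c(N+1)/x_c(N)\to e^{-\Lambda}$. Compare (17) at $(N+1,y)$ and at $(N,y+\Lambda)$, using the Lipschitz property. Letting $N\to\infty$ gives $u(y+\Lambda)=u(y)$. Hence $u$ is bounded, and by (17) so is each $u_c$ in $\mathcal C$.

Let $\hat u_c$ and $\hat u$ be the convolutions of these functions with the standard Gaussian density. They extend to entire functions that are bounded on horizontal strips. Define the entire functions
$$\Gamma_c(w)=e^{\lambda w}\{\hat u_c(-w)-\gamma_c\hat u(0)\}.$$
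Convolve (17) with the Gaussian density and evaluate at $y=-N\Lambda$. The result is that
$$F(\mathbf z)=\sum_{c\in\mathcal C}\Gamma_c\big[\log m_c+\log\{1+\ell_c(\mathbf z)\}\big],$$
which is holomorphic near $\mathbf 0$, vanishes at $\mathbf z_N$ for all large $N$.

We claim that $F\equiv0$. Write $F(\mathbf z)=\sum_{\mathbf n}F_{\mathbf n}\mathbf z^{\mathbf n}$ and $\zeta_{\mathbf n}=\prod_lr_l^{on_l}$. The $\zeta_{\mathbf n}$ are nonzero, tend to zero, and are distinct by (G1). For large $N_1$ and $|t|<1$,
$$0=\sum_{N\ge N_1}F(\mathbf z_N)t^{N-N_1}=\sum_{\mathbf n}\frac{F_{\mathbf n}\zeta_{\mathbf n}^{N_1}}{1-\zeta_{\mathbf n}t}.$$
The right side is meromorphic on $\mathbb C$, so all its residues vanish. This proves the claim.

Choose $\mathbf z^\circ$ so that the numbers $\ell_c(\mathbf z^\circ)$ are distinct and nonzero, and consider the identity $F(t\mathbf z^\circ)=0$. Its term indexed by $c$ can be continued along any path that avoids $t_c=-1/\ell_c(\mathbf z^\circ)$. Continue the identity to a punctured neighbourhood of $t_c$. All the other terms are holomorphic at $t_c$. Therefore $\Gamma_c(w)=\Theta(e^w)$ on a left half-plane, for some $\Theta$ holomorphic near zero.

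It follows that $\Gamma_c$ has period $2\pi\mathrm i$ and that $\Theta$ extends to an entire function. Boundedness of $\hat u_c$ on a strip gives $|\Theta(x)|\le C|x|^\lambda$ on $\mathbb C$. By Cauchy's estimates, $\Theta$ is a multiple of $x^\lambda$, and it is zero unless $\lambda$ is an integer. So $\hat u_c$ is constant. Gaussian convolution is injective on bounded continuous functions, so $u_c$ is constant. ∎

*Proof of Theorem 4.2.* (a) By Theorem 4.1, the output is of Type I and some persistent source has $\gamma_c>0$. Take $t_n=T_X(R_n)$. Proposition C.2 gives $u\equiv1$ for every subsequential limit. Hence $T_X\in\mathrm{RV}_\lambda$, and Lemma C.1 gives $G\sim\kappa T_X$.

(b) Here $\lambda<\infty$ by (6). Again take $t_n=T_X(R_n)$. Every active $c'\neq c$ has $T_{c'}(R)=O(R^{-p})$, while $R^pT_X(R)\to\infty$. So $u_{c'}\equiv0$.

Apply (10), Lemma B.1(iii) and the telescoping argument at the end of Appendix B. They give $N_c(a_c)=\theta u(y)$. By Theorem 4.1, $\theta=a_c^\lambda/\sum_j\psi_c(j)_+^\lambda$. Thus
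$$u_c(y)=\int u_c(y+z)\,\nu(dz),$$
where the probability measure $\nu$ puts mass proportional to $\psi_c(j)^\lambda$ at $\log\{a_c/\psi_c(j)\}$, for $j\in J_c$.

We use the theorem of Deny (1960). If the support of $\nu$ generates a dense subgroup, every nonnegative continuous solution of this equation is a mixture of the functions $e^{sy}$ with $\int e^{sz}\nu(dz)=1$. Our $\nu$ is carried by $[0,\infty)$ and is not concentrated at zero, so only $s=0$ qualifies. Hence $u\equiv1$ and $u_c\equiv1/\sum_j\psi_c(j)_+^\lambda$ for every subsequential limit. Lemma C.1, applied to $X$ and to $\omega_c$, completes the proof. ∎

## Appendix D. Innovations with all moments

*Proof of Theorem 4.3.* Put $Z=Y'_h$. Suppose that $\Pr\{X>x(v),Z>z(v)\}\ge\kappa v$ for all small $v$, where $0<\kappa\le 1$.

First suppose that $\beta=\infty$, and let $\xi_i$ be a term of $X$ that is independent of $Z$. For $x$ close to $x^\star$ and any $L$,
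$$\kappa\le\Pr(\xi_i>L)+\Pr(\xi_i\le L\mid X>x).$$
Average this using the scheme of Section A.3. The last term vanishes in the limit whenever $L$ is below the upper endpoint of $\xi_i$. Letting $L$ increase to that endpoint gives a contradiction. Hence $\beta<\infty$, and so $x^\star=\infty$.

Now use the scheme of Section A.2 or A.3, according to the type. It has three properties.

* Every finite function of the innovations other than those in the peak terms is tight. In Type II this follows from Lemma A.1. In Type III their density is at most $C(1+e^{\beta X^\circ})$, where $X^\circ$ is the sum of the non-peak terms. This bound is integrable, because the coefficients in $X^\circ$ are at most $\varrho a_c$.
* The negative part of each $\xi_i$ is tight, by (7).
* We have $Q_n(X>2U)\to0$. Given the innovations, with $X>0$, this probability is $f_n(X/2)/f_n(X)$. It tends to zero in probability by the exponential factor, or by (12) and Lemma A.1 if $\beta=0$.

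Assume that $h\notin S'_c-S_c$ for every source $c$ active for both outputs. For each such source choose $j_c$ with $j_c+h\in S_c'$, so that $j_c\notin S_c$. The variable $(\omega_{c,-j_c})_+$ is tight. This follows from the second property if $j_c$ is a peak time of the opposite source, and from the first otherwise.

Let $m$ be the number of peaks of $X$. For a suitable constant $C_0$, let $E_x$ be the event that
$$\max_{i\text{ peak}}\xi_i\ge\frac x{2m},\qquad Z\le C_0x,\qquad a_c\omega_{c,-j_c}\le\frac x{4m}\ \text{ for all such }c.$$
The three properties give $Q_n(E_U)\to1$. So there are $x_n\to\infty$ with $\Pr(E_{x_n}\mid X>x_n)\to1$.

Fix $\eta\in(0,1]$ and put $v=\eta G(x_n)$. Then
$$\Pr\{Z>z(v),E_{x_n}\}\ge\{\kappa-o(1)\}v.$$
In particular, for large $n$,
$$z(v)\le C_0x_n. \tag{18}$$
Moreover, some peak $i=(c,j)$ satisfies
$$\Pr\{Z>z(v),\ \xi_i\ge x_n/(2m),\ E_{x_n}\}\ge\{\kappa/m-o(1)\}v.$$
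If $\psi'_c(j+h)\le0$, this probability would be $o(v)$, by (7) applied to $Z$. So $c$ is active for both outputs, and our assumption gives $\psi_c'(j+h)<a_c'$.

Exchange $\omega_{c,-j}$ and $\omega_{c,-j_c}$. This preserves the law of the innovations. On the last displayed event it increases $Z$ by
$$\{a_c'-\psi_c'(j+h)\}(\omega_{c,-j}-\omega_{c,-j_c})\ge\varepsilon x_n,$$
where $\varepsilon>0$ does not depend on $\eta$ or $n$. Consequently, for large $n$,
$$z\{\kappa v/(2m)\}\ge z(v)+\varepsilon x_n.$$
Iterate this $l$ times, starting from $\eta=1$, and then apply (18). For every fixed $l$ and all large $n$,
$$C_0x_n\ge z\{G(x_n)\}+l\varepsilon x_n.$$
The first term on the right is bounded below, so any $l>C_0/\varepsilon$ gives a contradiction. ∎

*Proof of Theorem 4.4.* Rapid variation implies $G(bx)\le Cb^{-1}G(x)$ for $b,x\ge1$. So Lemma B.1 applies to any deterministic thresholds $U=x_n\to\infty$.

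Suppose that $\Pr(Y_h>x_n\mid Y_0>x_n)$ is bounded away from zero for some $h\ge1$, and condition on both exceedances. Any event that is negligible given either one of them remains negligible. Along a subsequence, the array $(\omega_{c,-j})_+/x_n$, $j\in\mathbb Z$, converges in law to an array $(W_{c,j})$.

The positive terms of (3) with $j>r$ sum to at most $C\rho^{r/2}\sum_cD_c$. By Lemma B.1(i), almost surely some set $I_c=\{j:W_{c,j}>0\}$ is therefore nonempty. By (7), $I_c\subset J_c$.

If $\psi_c(j)>\psi_c(j')$, exchanging the two innovations gives
$$\Pr(Y_0>x,\ \omega_{c,-j'}-\omega_{c,-j}>\varepsilon x)\le G\big(x+\varepsilon\{\psi_c(j)-\psi_c(j')\}x\big)=o\{G(x)\}.$$
Hence $W_{c,j}\ge W_{c,j'}$. So $I_c$ is either all of $J_c$ or the finite set of lags carrying the $|I_c|$ largest responses. The same argument for $Y_h$ gives the same description of $I_c+h$. Such sets are determined by their cardinality, so $I_c=I_c+h$. This is impossible for a nonempty set that is bounded below. Thus $\chi(h)=0$.

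Let $nG(x_n)\to\tau>0$. Lemma B.1(ii), used with an arbitrarily small parameter, now gives $\theta_{r_n}(x_n)\to1$ for every $r_n=o(n)$. The coupling in that lemma also shows that $Y$ is strongly mixing. For such series, O'Brien (1987, Theorem 2.1) provides $r_n=o(n)$ with
$$\Pr\Big(\max_{1\le t\le n}Y_t\le x_n\Big)-\exp\{-\tau\theta_{r_n}(x_n)\}\to0.$$
Hence the extremal index is one. ∎

## Appendix E. The dichotomy

*Proof of Theorem 4.5.* **The exceptional set.** At every site, we require (G1), (G2), that no knot has an eventually zero response, and that each active source has one peak time. Tied peaks imply one of countably many nontrivial polynomial equations, $\boldsymbol\phi^\top(\mathbf M^j-\mathbf M^{j'})\mathbf e_k=0$.

Suppose that $\mathbf M$ is unrestricted. Where its eigenvalues are distinct, they and the directions of the left eigenvectors form local real-analytic coordinates. Each remaining failure lies in one of countably many proper analytic subsets, and these have measure zero.

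In the nonnegative nearest-neighbour family, $\mathbf M$ is almost everywhere irreducible with positive diagonal. A relation violating (G1), multiplied over all orderings of the eigenvalues, gives a polynomial equation in $\mathbf M$. Singularity of $\mathbf M$ and linear dependence of $\boldsymbol\phi^\top,\dots,\boldsymbol\phi^\top\mathbf M^{K-1}$ are also polynomial conditions. Testing on diagonal matrices shows that none holds identically.

Outside these sets, the response of a state vector at large lags determines that vector. Positivity of the Perron vectors gives $A_{k1}\neq0$. It also shows that $\mathbf e_k$ is not a Perron vector, so some $b_{kl}$ is nonzero. Any other failure of (G2) would make $\mathbf M^s\mathbf e_k$ parallel to $\mathbf e_{k'}$ for some $k\neq k'$ and $s\ge0$. The positive diagonal excludes this.

**All moments finite.** Every output has $\lambda=\infty$, so Theorem 4.3 gives (i). A measurement-error source can match peaks only at the same space-time point.

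**Some moment infinite.** Let $\lambda^\pm$ be the moment indices of $\pm Y(\mathbf s)$. Each knot source is persistent for at least one of these two outputs, so $\lambda_0=\min(\lambda^+,\lambda^-)<\infty$. Choose $0<q<\delta$, and choose $p$ larger than each finite $\lambda^\pm$.

Put $T=\sum_cT_c$, summing over the knot sources. Then $R^pT(R)\to\infty$, so the measurement error is negligible. Given $R_n\to\infty$, pass to a subsequence on which $T_c(R_nx)/T(R_n)$ converges for all $c$ and $x>0$. We claim that each limit has the form $w_cx^{-\lambda_0}$.

If $\lambda^+=\lambda^-$, this is Proposition C.2 applied to both outputs. Otherwise suppose, by symmetry, that $\lambda^+<\lambda^-$. The sources active for $-Y(\mathbf s)$ then have $T_c(R)=O(R^{-\lambda^+-\varepsilon})$ for some $\varepsilon>0$. They have zero weight in (11) for $Y(\mathbf s)$.

All other knot sources are persistent for $Y(\mathbf s)$, and one of them must have positive weight. By Proposition C.2 their limits have the claimed form, and the smoothed tail of $Y(\mathbf s)$ is in $\mathrm{RV}_{\lambda^+}$. That smoothed tail is $O(T)$, so the limits for sources active for $-Y(\mathbf s)$ vanish. This proves the claim.

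Since $\sum_cw_c=1$ along every such subsequence, $T\in\mathrm{RV}_{\lambda_0}$. Lemma C.1 then gives $\bar F\sim\kappa T$. Some $w_c$ is positive, and this source is persistent for one of $\pm Y(\mathbf s)$, whose moment index must be finite. By Proposition C.2, that output has a persistent source of positive weight in (11). Hence $\chi(h)>0$ for infinitely many $h$, which proves (ii).

**Formula (5).** Fix one such subsequence. Lemma C.1 gives
$$\Pr(\omega_c>R_nx)/\bar F(R_n)\to w_cx^{-\lambda_0}.$$
Fix $\varepsilon>0$. By a union bound and Potter's bounds, the terms of $Y_0$ or $Y_h'$ beyond lag $r$ contribute more than $\varepsilon R_n$ in absolute value with probability at most $C_\varepsilon\rho^{r\lambda_0/4}\bar F(R_n)$. Two of the finitely many remaining knot innovations exceed $\varepsilon R_n$ in absolute value with probability $O\{\bar F(R_n)^2\}$. The Gaussian terms are negligible.

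So a single large innovation accounts for the joint exceedance, and for $x,x'>0$,
$$\frac{\Pr(Y_0>R_nx,\ Y_h'>R_nx')}{\bar F(R_n)}\to\sum_{c,j}w_c\min\Big\{\frac{\psi_c(j)_+}{x},\frac{\psi'_c(j+h)_+}{x'}\Big\}^{\lambda_0}.$$
The corresponding marginal limits are $mx^{-\lambda_0}$ and $m'(x')^{-\lambda_0}$. The quantiles at level $v=\bar F(R_n)$ are therefore asymptotic to $R_nm^{1/\lambda_0}$ and $R_n(m')^{1/\lambda_0}$. Substituting them gives (5). ∎
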